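\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont,algorithm,xcolor}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ones}{\mathds{1}}
\newcommand{\osc}[1]{\Vert #1\Vert_{\mathrm{osc}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Annealing Speeds Up Sinkhorn's Algorithm:\\ stability of plans, sharp rates and acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering the temperature along Sinkhorn's iterations is the default way to solve geometric optimal transport (OT) problems. Yet the known guarantees for this heuristic are no better than the rate $T^{-1/2}$ reached after $T$ iterations at a fixed temperature. We prove that annealing gives a polynomial speed-up and we determine its exponent. We consider smooth costs and a marginal made of $K$ pieces, each of which is either a finely discretized log-concave measure or an arbitrary measure on a curve. The other marginal, the masses of the pieces and the way they are connected are arbitrary. With a geometric schedule, Chizat's Debiased Annealed Sinkhorn finds a plan of suboptimality $\tilde O(KT^{-2/3})$, and the OT value up to $\tilde O(K^2/T)$. No schedule improves the exponent $2/3$. On the same class, Sinkhorn's algorithm is stuck at $\Omega(T^{-1/2})$, even if its temperature is tuned to the instance. The reason is that the speed of annealing depends on the stability of the entropic \emph{plans} rather than of the potentials, and we show that this stability is insensitive to bottlenecks. Adding momentum, we obtain an $\epsilon$-optimal plan with $\tilde O(K\epsilon^{-3/4})$ kernel products and the value with $\tilde O(K\epsilon^{-1/2})$, against $\tilde O(\epsilon^{-1})$ iterations for the best general first-order methods.
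\end{abstract}

\section{Introduction}
Given positive probability vectors $p\in\RR^m$, $q\in\RR^n$ and a cost $c\in[0,1]^{m\times n}$, the optimal transport (OT) problem is
\[
\OT(p,q)\coloneqq\min_{\pi\in\Gamma(p,q)}\langle c,\pi\rangle,\qquad \Gamma(p,q)\coloneqq\{\pi\in\RR_+^{m\times n}:\pi\ones=p,\ \pi^\top\ones=q\}.
\]
Large instances are usually solved with \emph{kernel products}, that is, by multiplying vectors by $e^{-\beta c}$ or its transpose. Such methods manipulate \emph{Gibbs plans}
\[
\pi^{\beta,u}_{ij}\coloneqq q_j\,\frac{e^{\beta(u_i-c_{ij})}}{\sum_k e^{\beta(u_k-c_{kj})}},
\]
where $u\in\RR^m$ is a potential and $\beta>0$ an inverse temperature. Only the second marginal of a Gibbs plan is exact. Following~\cite{AWR}, one obtains $\proj(\pi)\in\Gamma(p,q)$ by scaling down to $p_i$ each row $i$ that is too heavy, and restoring the removed mass with a rank-one matrix. We measure progress by
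\[
\Err(\pi)\coloneqq\langle c,\proj(\pi)\rangle-\OT(p,q).
\]

\paragraph{Sinkhorn's algorithm} At a fixed $\beta$, Sinkhorn's algorithm~\cite{Cuturi} repeats the update
\begin{equation}\label{eq:sinkhorn}
u\ \mapsto\ \hat u\coloneqq u+\beta^{-1}\log(p\oslash\pi^{\beta,u}\ones).
\end{equation}
After $T$ iterations its error is $\tilde O(1/\beta+\beta/T)$~\cite{DGK}, which is at best $\tilde O(T^{-1/2})$. It does better when one marginal is a single regular density on a convex set~\cite{CDV}. That improvement rests on a spectral gap, which can be exponentially small in $\beta$ as soon as the data have two clusters.

\paragraph{Annealing and debiasing} Since~\cite{KY}, it has been customary to increase $\beta$ during the run, typically geometrically, and explaining the success of this practice is a well-known open question~\cite{Schmitzer,Feydy}. Chizat~\cite{Chizat} analyzed the simplest version, Annealed Sinkhorn. He found that cooling implicitly relaxes the marginal constraint and argued that this limits the rate to $T^{-1/2}$. He then proposed the correction shown in red in Alg.~\ref{alg:das}. A heuristic computation and experiments led him to expect the rate $T^{-2/3}$ for it, with $\beta_T\approx T^{2/3}$. He left open the analysis of this algorithm, the reason why geometry helps, and the interaction between annealing and acceleration.

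Recently, Lipinski and Buze~\cite{LB} proved convergence of the closely related \emph{potential-preserving} scheme $u_t=\hat u_{t-1}$, which is common in software. Their best rate is again $O(T^{-1/2})$, with an instance-dependent constant. Momentum is combined with annealing in~\cite{CS}, without an a priori rate, and is studied at fixed temperature in~\cite{CX}. We know of no class of geometric problems on which annealing has been proved to beat the best fixed temperature by a power of $T$.

\begin{algorithm}
\caption{{\color{red}Debiased} Annealed Sinkhorn~\cite{Chizat}, written in terms of potentials. Without the red term this is Annealed Sinkhorn. For a constant schedule, both reduce to~\eqref{eq:sinkhorn}.}\label{alg:das}
\begin{enumerate}
\item \textbf{Input}: $p$, $q$, $c$ and a schedule $(\beta_t)_{t\ge0}$. Set $\beta_{-1}=\beta_0$ and $\alpha_t=\beta_t-\beta_{t-1}$.
\item \textbf{Initialize}: $u_0=0$.
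\item \textbf{For $t=0,1,\dots$ let}
\begin{align*}
\pi_t&=\pi^{\beta_t,u_t},\qquad p_t=\pi_t\ones,\qquad \delta_t=\Vert p_t-p\Vert_1,&&\text{\color{gray}\# two kernel products}\\
\beta_{t+1}u_{t+1}&=\beta_tu_t+\log(p\oslash p_t)\ {\color{red}+\ \alpha_tu_t}.
\end{align*}
\end{enumerate}
\end{algorithm}

\paragraph{Contributions} We answer these three questions on a class of \emph{regular} problems (Def.~\ref{def:regular}), in which the cost is smooth and $q$ consists of $K$ simple pieces.
\begin{itemize}
\item In Section~\ref{sec:rate}, we show that Alg.~\ref{alg:das} with a geometric schedule reaches $\Err=\tilde O(KT^{-2/3})$ and computes $\OT(p,q)$ up to $\tilde O(K^2/T)$ (Thm.~\ref{thm:main}). So does the potential-preserving scheme.
\item In Section~\ref{sec:stability}, we prove the estimate behind this result. Up to a negligible additive term, Gibbs plans are Lipschitz functions of their first marginal in total variation, with constant $\tilde O(K\sqrt\beta)$ (Thm.~\ref{thm:stability} and Prop.~\ref{prop:length}). No global spectral gap is needed.
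\item In Section~\ref{sec:lower}, we give matching lower bounds with $K=4$ (Thm.~\ref{thm:lower}). Without debiasing, every schedule, constant or not, has error $\Omega(T^{-1/2})$. With debiasing, every nondecreasing schedule has error $\tilde\Omega(T^{-2/3})$.
\item In Section~\ref{sec:acceleration}, we add momentum and reach accuracy $\epsilon$ with $\tilde O(K\epsilon^{-3/4})$ kernel products for the plan and $\tilde O(K\epsilon^{-1/2})$ for the value (Thm.~\ref{thm:acc}). On regular problems, this improves on the $\tilde O(\epsilon^{-1})$ iterations of the best general first-order methods~\cite{JST}.
\end{itemize}

\subsection{Notation}
Exponentials, logarithms, division $\oslash$ and maximum $\vee$ act entry-wise, and $\osc{z}=\max z-\min z$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise, and a tilde hides logarithmic factors. Let $\Gamma(\ast,q)$ be the set of nonnegative matrices with second marginal $q$. For such a matrix, let $H(\pi)=-\sum_{ij}\pi_{ij}\log(\pi_{ij}/q_j)\in[0,\log m]$. The semi-dual objective, its maximum and the \emph{dual gap} are
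\[
D_\beta(u)=\langle p,u\rangle-\frac1\beta\sum_jq_j\log\sum_ie^{\beta(u_i-c_{ij})},\qquad D^*_\beta=\max D_\beta,\qquad G_\beta(u)=D_\beta^*-D_\beta(u).
\]
We write $\pi_\beta^*$ for the Gibbs plan with first marginal $p$. The standard facts we use about these objects are gathered in Lem.~\ref{lem:facts}.

\section{Convergence rate of Debiased Annealed Sinkhorn}\label{sec:rate}

\subsection{Regular problems}
\begin{definition}\label{def:regular}
Let $M,B\ge1$. A set $J$ of columns is a \emph{smooth piece of dimension $d$} if there are a compact convex set $S\subset\RR^d$ of diameter at most $1$, points $(s_j)_{j\in J}$ in $S$ and $C^2$ functions $c_1,\dots,c_m$ on $S$ such that
\[
c_{ij}=c_i(s_j),\qquad\Vert\nabla c_i\Vert_2\le M,\qquad\Vert\nabla^2c_i\Vert_{\mathrm{op}}\le M .
\]
It is a \emph{curve} if $d=1$. It is a \emph{body} if there are a finite log-concave measure $\nu$ on $S$ and a measurable partition $(S_j)_{j\in J}$ of $S$ such that $S_j$ lies within distance $1/(MB)$ of $s_j$ and $\nu(S_j)\le q_j\le M\nu(S_j)$. The problem is \emph{$(K,M,B)$-regular} if the columns are covered by $K$ sets, each of which is a curve or a body.
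\end{definition}

Nothing is assumed on $p$, on the dimension or the total mass of the bodies, or on the weights along a curve. For the squared Euclidean cost, or any $C^2$ cost, the class contains all problems on an interval and all problems where $q$ lives on a few smooth curves. It also contains fine discretizations of densities bounded above and below on a union of convex sets or of smooth surface patches, and of mixtures of truncated Gaussians. Overlapping mixture components are handled by duplicating columns, which changes neither the potentials nor the error.

\subsection{Main result}
\begin{theorem}[Rate of Debiased Annealed Sinkhorn]\label{thm:main}
Let $T\ge3$, $2\le B\le T$ and $\lambda=\log(3mnT)$. On a $(K,M,B)$-regular problem, run Alg.~\ref{alg:das} with debiasing, or the potential-preserving scheme, with
\[
\beta_t=1\ \text{ for }t\le T,\qquad\beta_t=B^{(t-T)/T}\ \text{ for }T\le t\le2T .
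\]
Let $t^*$ minimize $\delta_t$ among the indices $t\in[T,2T]$ with $\beta_t\ge B/2$. Then
\[
\Err(\pi_{t^*})=O\Big(\frac\lambda B+\frac{KM\lambda^4\sqrt B}{T}\Big),\qquad
0\le\OT(p,q)-D_B(u_{2T})=O\Big(\frac\lambda B+\frac{K^2M^2\lambda^7}{T}\Big).
\]
In particular, $B=T^{2/3}$ gives a plan with error $\tilde O(KMT^{-2/3})$, and $B=T$ gives the value up to $\tilde O(K^2M^2/T)$.
\end{theorem}

The algorithm needs to know neither $K$, $M$ nor the pieces, and $t^*$ is observed for free. The mesh size required for bodies is of the order of the accuracy reached. The theorem holds for any initialization, including the slightly different one of~\cite{Chizat}.

Let us explain where the exponent comes from. The derivative of the dual gap with respect to the temperature is the difference between the entropies of the current and optimal plans. We will control it as follows.

\begin{proposition}[Entropy is Lipschitz in the marginal]\label{prop:entropy}
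There is an absolute constant $C_0\ge1$ with the following property. Let $\tau\in{]0,1/3]}$, $\lambda=\log(1/\tau)$ and $A=C_0KM\lambda^{5/2}$. On a $(K,M,B)$-regular problem, for all $\beta\in[1,B]$ and $u\in\RR^m$,
\[
|H(\pi^{\beta,u})-H(\pi^*_\beta)|\le A\sqrt\beta\,\Vert\pi^{\beta,u}\ones-p\Vert_1+mn\tau\lambda .
\]
\end{proposition}

Thus, when the marginal error is $\delta$, multiplying $\beta$ by $1+\eta$ raises the gap by about $\eta A\delta/\sqrt\beta$ at most, while a Sinkhorn step lowers it by at least $\delta^2/(2\beta)$. The two effects balance at $\delta\approx\eta A\sqrt\beta$. With $\eta\approx1/T$, this matches the entropic error $1/\beta$ when $\beta\approx T^{2/3}$. Prop.~\ref{prop:entropy} is proved in Section~\ref{sec:stability}.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Write $G_t=G_{\beta_t}$, $H_t^*=H(\pi^*_{\beta_t})$ and $\eta=B^{1/T}-1\le\min\{1,2\lambda/T\}$. We apply Prop.~\ref{prop:entropy} with $\tau=1/(3mnT)$. The first $T$ iterations are Sinkhorn steps at $\beta=1$, so $G_T(u_T)\le8\cdot4^{-T}$ by Lem.~\ref{lem:facts}(e). Now let $T<t\le2T$.

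\textbf{Updating the potential.} Let $\hat u_{t-1}$ be the update~\eqref{eq:sinkhorn} of $u_{t-1}$ at $\beta_{t-1}$. Alg.~\ref{alg:das} reads
\[
u_t=\frac{\beta_{t-1}}{\beta_t}\hat u_{t-1}+\frac{\alpha_{t-1}}{\beta_t}u_{t-1}+w_t\cdot0,\qquad w_t=\frac{\alpha_t-\alpha_{t-1}}{\beta_t}.
\]
This is a convex combination, with $0\le w_{T+1}\le\eta$ and $0\le w_t\le\eta^2$ afterwards. Since $G_{t-1}$ is convex and nonnegative and $\beta_t\le2\beta_{t-1}$, Lem.~\ref{lem:facts}(c,d) gives
\begin{equation}\label{eq:descent}
G_{t-1}(u_t)\le G_{t-1}(u_{t-1})-\frac{\delta_{t-1}^2}{4\beta_{t-1}}+w_t(1+\log m).
\end{equation}
For the potential-preserving scheme, \eqref{eq:descent} holds with $w_t=0$.

\textbf{Updating the temperature.} The temperature decreases by $\beta_{t-1}^{-1}-\beta_t^{-1}=\eta/\beta_t$. Using $\pi^*_{\beta_{t-1}}$ and $\pi_t$ as competitors in the two formulas of Lem.~\ref{lem:facts}(a), we get
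\[
D^*_{\beta_t}\le D^*_{\beta_{t-1}}+\frac\eta{\beta_t}H^*_{t-1},\qquad D_{\beta_{t-1}}(u_t)\le D_{\beta_t}(u_t)-\frac\eta{\beta_t}H(\pi_t).
\]
Adding these and using Prop.~\ref{prop:entropy} and Young's inequality,
\begin{align}
G_t(u_t)-G_{t-1}(u_t)&\le\frac\eta{\beta_t}\big(H_t^*-H(\pi_t)\big)+\frac\eta{\beta_t}(H^*_{t-1}-H_t^*)\notag\\
&\le\frac{\delta_t^2}{8\beta_t}+2\eta^2A^2+\frac\eta{\beta_t}\cdot\frac\lambda T+\eta(H^*_{t-1}-H_t^*).\label{eq:cooling}
\end{align}
In the last term we used that $H_t^*$ is nonincreasing.

\textbf{Summation.} We sum \eqref{eq:descent} and \eqref{eq:cooling} over $t$, noting that $\sum_t\eta/\beta_t\le1$. Since $G_B(u_{2T})\ge\delta_{2T}^2/(2B)$ by Lem.~\ref{lem:facts}(c), we obtain
\[
\frac12G_B(u_{2T})+\frac18\sum_{t=T}^{2T}\frac{\delta_t^2}{\beta_t}\le8\cdot4^{-T}+2T\eta^2A^2+\frac\lambda T+(2\eta+T\eta^2)(1+\log m)=O\Big(\frac{A^2\lambda^2}{T}\Big).
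\]
The bound on the value follows from Lem.~\ref{lem:facts}(d). At least $T\log2/\log B$ of these indices satisfy $\beta_t\ge B/2$, so $\delta_{t^*}^2=O(A^2\lambda^3B/T^2)$. The bound on the plan follows from Lem.~\ref{lem:facts}(f).
\end{proof}

\section{Stability of entropic plans}\label{sec:stability}

\subsection{The length of a problem}
When two clusters exchange almost no mass, an exponentially small change of $p$ can move the potentials by a constant. The plan, however, barely changes, because only the mass that has to cross does so. What matters for the plan is the number of hops that this mass makes. We now define a quantity that bounds this number.

A \emph{block} is a product $E=I\times J$ of a set of rows and a set of columns. Its \emph{Poincar\'e constant} $C(\pi,E)$ is the least $C\ge1$ such that, for all $f\in\RR^m$ and $g\in\RR^n$,
\begin{equation}\label{eq:poincare}
\min_{\ell\in\RR}\sum_{(i,j)\in E}\pi_{ij}\big[(f_i-\ell)^2+(g_j-\ell)^2\big]\le C\sum_{(i,j)\in E}\pi_{ij}(f_i-g_j)^2.
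\end{equation}
It equals $1$ if $\pi$ has rank one on $E$. Multiplying the entries of $\pi$ by factors in $[a,b]$ multiplies it by at most $b/a$. Given $\tau>0$, call an entry \emph{heavy} if $\pi_{ij}\ge\tau$. The \emph{length} of the problem is
\[
\Lambda_\tau(\beta)\coloneqq\sup_{u\in\RR^m}\ \min\Big\{\sum_k\sqrt{C(\pi^{\beta,u},E_k)}\ :\ \text{the blocks $E_k$ cover the heavy entries of }\pi^{\beta,u}\Big\}.
\]
It depends on $c$ and $q$ only, and it ignores how the blocks communicate with each other.

\begin{theorem}[Stability of plans]\label{thm:stability}
Let $\tau\in{]0,1/3]}$. For any cost, any two Gibbs plans $\pi=\pi^{\beta,u}$ and $\pi'=\pi^{\beta,u'}$ satisfy
\[
\Vert\pi\vee\tau-\pi'\vee\tau\Vert_1\le6\,\Lambda_\tau(\beta)\log(1/\tau)\,\Vert\pi\ones-\pi'\ones\Vert_1 .
\]
The same bound holds for $\Vert\pi-\pi'\Vert_1$ up to an additive term $mn\tau$.
\end{theorem}

The Lipschitz estimates for entropic plans that we know of have constants exponential in $\beta$~\cite{EN} or require a functional inequality for a whole marginal~\cite{CCGT}. Our proof adapts the truncation method of Boccardo and Gallou\"et~\cite{BG} for elliptic equations with $L^1$ data. For a single block, it is close to bounds on the length of electrical flows in expanders~\cite{FKPS}. Splitting a measure into well-mixing pieces is also how simulated tempering is analyzed~\cite{GLR}.

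\begin{proof}
Let $\delta=\Vert\pi\ones-\pi'\ones\Vert_1$, which we may assume positive. For $s\in[0,1]$, let $\pi(s)$ be the Gibbs plan with first marginal $(1-s)\pi\ones+s\pi'\ones$. This path is smooth. It is enough to show that, for each $s$,
\begin{equation}\label{eq:speed}
\sum_{(i,j)\text{ heavy}}|\dot\pi_{ij}(s)|\le6\Lambda_\tau(\beta)\log(1/\tau)\,\delta .
\end{equation}
We fix $s$ and drop it from the notation. By the Gibbs form, $\dot\pi_{ij}=\frac\delta2\pi_{ij}(f_i-g_j)$ for some vectors $f,g$.

\textbf{The flow through a level.} For $\ell\in\RR$, test $\dot\pi$ against $\ones_{f_i>\ell}-\ones_{g_j>\ell}$. All the terms are nonnegative. The columns of $\dot\pi$ sum to zero, and the positive row sums add up to $\delta/2$. Therefore
\begin{equation}\label{eq:level}
\sum_{ij}\pi_{ij}|f_i-g_j|\,\ones\{\ell\text{ lies strictly between }f_i\text{ and }g_j\}\le1\qquad\text{for all }\ell\in\RR.
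\end{equation}

\textbf{The flow in a block.} Let $E$ be a block of an optimal cover and $C$ its Poincar\'e constant. There are at most $1/\tau$ heavy entries and they could be covered one by one, so $C\le\tau^{-2}$. Shift $f$ and $g$ by a common constant so that $0$ is a median of the measure which, for each $(i,j)\in E$, puts mass $\pi_{ij}$ at $f_i$ and at $g_j$. Let $R=\tau^{-8}-1$ and let $\psi$ be the odd function with
\[
\psi(\ell)=\sqrt{1+\min\{\ell,R\}}-1\quad\text{for }\ell\ge0,\qquad\text{so that}\qquad L\coloneqq\int_\RR(\psi')^2=4\log(1/\tau)\ge4.
\]
By Cauchy--Schwarz, $(\psi(a)-\psi(b))^2\le(b-a)\int_a^b(\psi')^2$ for $a\le b$. Integrating \eqref{eq:level} against $(\psi')^2$ thus gives the first of the two bounds
\begin{equation}\label{eq:energy}
\sum_E\pi_{ij}\big(\psi(f_i)-\psi(g_j)\big)^2\le L,\qquad\sum_E\pi_{ij}\big(\psi(f_i)^2+\psi(g_j)^2\big)\le2CL .
\end{equation}
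The second follows from \eqref{eq:poincare}, because $0$ remains a median after applying $\psi$, and the second moment about a median is at most twice the variance.

If a heavy entry of $E$ had $|f_i|\ge R$ or $|g_j|\ge R$, the second bound would give $\tau(\tau^{-4}-1)^2\le2CL\le8\tau^{-3}$, which is false for $\tau\le1/3$. On $[-R,R]$ we have $\ell=\psi(\ell)(|\psi(\ell)|+2)$. Hence every heavy entry of $E$ satisfies
\[
|f_i-g_j|\le|\psi(f_i)-\psi(g_j)|\,\big(|\psi(f_i)|+|\psi(g_j)|+2\big).
\]
By Cauchy--Schwarz and \eqref{eq:energy},
\[
\sum_{(i,j)\in E\text{ heavy}}\pi_{ij}|f_i-g_j|\le\sqrt L\,\big(2\sqrt{CL}+2\big)\le3L\sqrt C .
\]
Summing over the blocks and multiplying by $\delta/2$ gives \eqref{eq:speed}.
\end{proof}

\subsection{The length of regular problems}
\begin{proposition}\label{prop:length}
Let $\beta\ge1$, $\tau\in{]0,1/3]}$, $\lambda=\log(1/\tau)$ and $\pi=\pi^{\beta,u}$.
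\begin{itemize}
\item[(i)] The heavy entries in a smooth piece of dimension $d$ can be covered by $O_d((M\beta\lambda)^{d/2})$ blocks with Poincar\'e constant at most $e^{6d}$.
\item[(ii)] If $J$ is a body and $\beta\le B$, then $C(\pi,\{1,\dots,m\}\times J)\le8e^6M^2\beta$.
\end{itemize}
In particular, a $(K,M,B)$-regular problem has length $\Lambda_\tau(\beta)=O(KM\sqrt{\beta\lambda})$ for $\beta\in[1,B]$.
\end{proposition}

By (i), Thm.~\ref{thm:stability} also gives the Lipschitz constant $\tilde O(\beta^{d/2})$ for smooth costs and \emph{arbitrary} marginals on a bounded subset of $\RR^d$. Part (i) relies on Minty's change of variables, used for entropic OT in~\cite{CPT}. Part (ii) is the Pr\'ekopa argument of~\cite{Delalande,CDV}, which we reproduce in the form we need.

\begin{proof}
Translate $S$ so that it contains $0$, and let $\phi_i(s)=\frac M2\Vert s\Vert_2^2-c_i(s)$. These functions are convex, with gradients and Hessians bounded by $2M$. On the piece,
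\[
\pi_{ij}=q_jP_i(s_j),\qquad P_i(s)=e^{\beta u_i+\beta\phi_i(s)-\Phi(\beta u,s)},\qquad\Phi(z,s)=\log\sum_ke^{z_k+\beta\phi_k(s)} .
\]

\textbf{Proof of (i).} To an entry $(i,j)$ associate the vectors $a=\sqrt{M\beta}\,s_j$ and $b=\sqrt{\beta/M}\,\nabla\phi_i(s_j)$, both of norm at most $2\sqrt{M\beta}$. For two heavy entries $(i,j)$ and $(i',j')$, convexity of $\phi_i$ and $\phi_{i'}$ gives
\[
\tau^{-2}\ge\frac{\pi_{ij'}\pi_{i'j}}{\pi_{ij}\pi_{i'j'}}=e^{\beta[\phi_i(s_{j'})-\phi_i(s_j)+\phi_{i'}(s_j)-\phi_{i'}(s_{j'})]}\ge e^{-\langle a-a',\,b-b'\rangle}.
\]
It follows that $\Vert(a-b)-(a'-b')\Vert_2^2\le\Vert(a+b)-(a'+b')\Vert_2^2+8\lambda$. Group the heavy entries according to the unit lattice cubes that contain $a+b$ and $a-b$. There are $O_d((M\beta)^{d/2})$ choices for the first cube and, given the first, $O_d(\lambda^{d/2})$ for the second. Within a group, $a$ and $b$ vary by at most $\sqrt d$.

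Consider the block spanned by the rows and columns of a group. Fix an entry $(i_0,j_0)$ of the group and let $\xi=\nabla\phi_{i_0}(s_{j_0})$. For any row $i$ of the block and any $s$ in the convex hull of its points $s_j$, the Hessian bound gives $\Vert\nabla\phi_i(s)-\xi\Vert_2\le3\sqrt{dM/\beta}$. Hence, on the whole block,
\[
\beta\,\big|\phi_i(s_j)-\phi_i(s_{j_0})-\langle\xi,s_j-s_{j_0}\rangle\big|\le3d .
\]
So on this block $\pi$ is a rank-one matrix up to factors in $[e^{-3d},e^{3d}]$, which proves (i).

\textbf{Proof of (ii).} The function $\Phi$ is jointly convex. By Pr\'ekopa's theorem~\cite{Prekopa} (marginals of log-concave functions are log-concave), the map $z\mapsto\log\int e^{-\Phi(z,s)/(M\beta)}\,d\nu(s)$ is concave. Let $(i,s)$ be random with law $\tilde\pi(i,ds)\propto P_i(s)e^{-\Phi(\beta u,s)/(M\beta)}\nu(ds)$. Differentiating twice at $z=\beta u$ in the direction $f$ gives
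\[
\Var\big(\mathbb E[f_i|s]\big)\le M\beta\,\mathbb E\big[\Var(f_i|s)\big].
\]
Extend $g$ by $g(s)=g_j$ on $S_j$ and let $\mathcal E=\mathbb E(f_i-g(s))^2\ge\mathbb E[\Var(f_i|s)]$. Then $\Var(f_i)\le(1+M\beta)\mathcal E$. With $\ell=\mathbb Ef_i$, we get
\[
\mathbb E\big[(f_i-\ell)^2+(g(s)-\ell)^2\big]\le3\Var(f_i)+2\mathcal E\le8M\beta\,\mathcal E .
\]
So the matrix $(\tilde\pi(i,S_j))_{ij}$ has Poincar\'e constant at most $8M\beta$. Now $\Phi(\beta u,\cdot)/(M\beta)$ varies by at most $2$ on $S$. Also, $\log P_i$ is $2M\beta$-Lipschitz, so $P_i(s)/P_i(s_j)\in[e^{-2},e^2]$ on $S_j$. The ratios $\pi_{ij}/\tilde\pi(i,S_j)$ are therefore within a factor $Me^6$ of one another, which proves (ii).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:entropy}]
On $\Gamma(\ast,q)$, $H(\pi)$ equals $\sum_{ij}h(\pi_{ij})$ up to a constant, where $h(x)=-x\log x$. The function $h$ is $\lambda$-Lipschitz on $[\tau,1]$, and $0\le h(x\vee\tau)-h(x)\le\tau\lambda$. Hence $|H(\pi)-H(\pi')|\le\lambda\Vert\pi\vee\tau-\pi'\vee\tau\Vert_1+mn\tau\lambda$. We conclude with Thm.~\ref{thm:stability} and Prop.~\ref{prop:length}.
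\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that debiased annealing is needed to beat $T^{-1/2}$ with Alg.~\ref{alg:das}, and that it cannot beat $T^{-2/3}$. The hard instances depend on $T$, but the schedule may be chosen after seeing them.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every large enough $T$, there are two problems with squared Euclidean cost and $O(T^{1/3})$ points, $(4,10,B)$-regular for every $B$, with the following properties.
\begin{itemize}
\item[(i)] On the first, Alg.~\ref{alg:das} without debiasing has $\min_{t\le T}\Err(\pi_t)=\Omega(T^{-1/2})$ for every positive schedule. This includes Sinkhorn's algorithm at every temperature.
\item[(ii)] On the second, Alg.~\ref{alg:das} with debiasing has $\min_{t\le T}\Err(\pi_t)=\Omega(T^{-2/3}/\log T)$ for every nondecreasing schedule with $\beta_0\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
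We start from a \emph{base problem} with $r$ equally spaced points on a circle:
\[
c_{ij}=\tfrac14\big(1-\cos\tfrac{2\pi(i-j)}r\big),\qquad q=\ones/r,\qquad p\propto e^{\mu\chi},\qquad\chi_i=\cos\tfrac{2\pi i}r,
\]
where $\mu>0$ is small.

\textbf{Reduction to the marginal error.} Given $\Delta\le1/4$, split every row and every column into four copies of equal mass, labelled by $(a,b)\in\{0,1\}^2$. Add $\frac14\ones_{a\ne a'}+\Delta\ones_{b\ne b'}$ to the cost. The result is a squared Euclidean problem on four circles. It is $(4,10,B)$-regular and has the same OT value. Its iterates are the base iterates tensored with two symmetric $2\times2$ Gibbs plans, so $\delta_t$ is unchanged.

The base part of $\proj(\pi_t)$ is feasible and costs at least $\OT(p,q)$. The rank-one term of $\proj(\pi_t)$ has mass $\delta_t/2$, and under it all labels are independent and uniform. Under the remaining term, $b\ne b'$ with probability $1/(1+e^{\beta_t\Delta})$. Hence
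\begin{equation}\label{eq:gadget}
\Err(\pi_t)\ge\frac{\delta_t}{16}+\frac{\Delta}{1+e^{\beta_t\Delta}} .
\end{equation}
It therefore suffices to show, on the base problem, that $\delta_t=\Omega(\Delta)$ whenever $\beta_t\ge1/\Delta$ and $t\le T$.

\textbf{The base dynamics.} Let $W_\beta\propto e^{-\beta c}$ be normalized to be doubly stochastic, and let $\mathcal S_\beta(z)=-\log(W_\beta(\ones\oslash W_\beta e^z))$. This map fixes $0$ and is $1$-Lipschitz for $\osc\cdot$. Up to additive constants, $z_t=\beta_tu_t$ satisfies
\begin{equation}\label{eq:base}
z_0=0,\qquad z_{t+1}=\mathcal S_{\beta_t}(z_t)+\rho_tz_t+\mu\chi,
\end{equation}
where $\rho_t=\alpha_t/\beta_t$ with debiasing and $\rho_t=0$ without. Since $c_{jj}=0$, we also have
\begin{equation}\label{eq:offdiag}
\pi^{\beta,u}_{ij}\le q_je^{\beta(u_i-u_j-c_{ij})}.
\end{equation}

\textbf{Proof of (i).} Take $r=2$, $\Delta=T^{-1/2}$ and $\mu=\Delta/8$. By \eqref{eq:base}, $\osc{z_t}\le2\mu T=\sqrt T/4$. If $\beta_t\ge\sqrt T$, then by \eqref{eq:offdiag} the off-diagonal mass of $\pi_t$ is at most $e^{-\sqrt T/4}$. Thus $\delta_t\ge\tanh\mu-2e^{-\sqrt T/4}\ge\mu/2$.

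\textbf{Proof of (ii): the potential stays small.} Take $r=\lceil T^{1/3}\rceil$, $\Delta=1/(2r^2\log T)$ and $\mu=\gamma/r^2$, for a small absolute constant $\gamma$. We claim that
\begin{equation}\label{eq:small}
\osc{u_t}\le\frac1{32r}\qquad\text{for all }t\le T.
\end{equation}

Consider first $1\le\beta\le r^2$. We have $W_\beta\chi=\sigma_\beta\chi$, where $\sigma_\beta\in[0,1]$ is the mean of $\cos(2\pi l/r)$ under weights proportional to $e^{\beta\cos(2\pi l/r)/4}$. Since $1-\cos(2\pi l/r)$ is of order $l^2/r^2$ for $|l|\le r/2$, comparison with Gaussian sums of width $r/\sqrt\beta\ge1$ gives $c_1/\beta\le1-\sigma_\beta\le C_1/\beta$, with absolute constants $0<c_1\le1\le C_1$. The variance of $\chi$ under any row of $W_\beta$ is at most $2(1-\sigma_\beta)$. So $\log W_\beta e^{a\chi}=a\sigma_\beta\chi+O(a^2/\beta)$ entry-wise for $|a|\le1$. Applying this twice,
\begin{equation}\label{eq:linear}
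\osc{\mathcal S_\beta(a\chi)-\sigma_\beta^2a\chi}\le C_2a^2/\beta .
\end{equation}

Let $a_0=0$ and $a_{t+1}=(\sigma_{\beta_t}^2+\rho_t)a_t+\mu$ for as long as $\beta_t\le r^2$, and put $\bar a=2\mu/c_1$. Then $0\le a_t\le\bar a\beta_{t-1}$ by induction. Indeed, $\beta_{t-1}=(1-\rho_t)\beta_t$, so
\[
a_{t+1}\le\Big(1+\rho_t-\frac{c_1}{\beta_t}\Big)\bar a\beta_{t-1}+\mu=\bar a\beta_t-\bar a\big(\beta_t\rho_t^2+c_1(1-\rho_t)\big)+\mu\le\bar a\beta_t-\tfrac34c_1\bar a+\mu\le\bar a\beta_t .
\]
In particular $a_t\le\bar ar^2\le1$ if $\gamma\le c_1/2$. Since $(1+\rho_t)\beta_{t-1}\le\beta_t$, Eqs.~\eqref{eq:base} and \eqref{eq:linear} show that $\osc{z_t-a_t\chi}/\beta_{t-1}$ grows by at most $C_2\bar a^2$ at each of these steps. For the remaining steps, where $\beta_t>r^2$, we use the following direct consequence of \eqref{eq:base}:
\begin{equation}\label{eq:drift}
\frac{\osc{z_{t+1}}}{\beta_t}\le\frac{\osc{z_t}}{\beta_{t-1}}+\frac{2\mu}{\beta_t}.
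\end{equation}
Altogether, since $T\le r^3$,
\[
\osc{u_t}\le\frac{\osc{z_t}}{\beta_{t-1}}\le2\bar a+C_2\bar a^2T+\frac{2\mu T}{r^2}=O(\gamma/r).
\]
This gives \eqref{eq:small} for $\gamma$ small enough.

\textbf{Proof of (ii): a small potential moves too little mass.} Suppose that $\beta=\beta_t\ge2r^2\log T$, and write $u=u_t$ and $\pi=\pi_t$. For $i\ne j$ we have $c_{ij}\ge2/r^2$ and $c_{ij}\ge|\chi_i-\chi_j|/(2r)$. By \eqref{eq:offdiag} and the inequality $xe^{-\beta x}\le1$,
\[
\pi_{ij}\big(\tfrac12c_{ij}-u_i+u_j\big)\le q_je^{-\beta c_{ij}/2}\le q_jT^{-2}.
\]
The left-hand side vanishes for $i=j$. Summing over all entries and using \eqref{eq:small},
\[
\frac{\langle\chi,p_t-q\rangle}{4r}\le\frac12\langle c,\pi\rangle\le\langle u,p_t-q\rangle+\frac r{T^2}\le\frac{\Vert p_t-q\Vert_1}{64r}+\frac r{T^2}.
\]
Now $\langle\chi,p-q\rangle=\mu/2+O(\mu^2)$ and $\Vert p-q\Vert_1\le\mu+O(\mu^2)$. If we had $\delta_t\le\mu/8$, we would get $\mu/(16r)\le\mu/(32r)+r/T^2$. This fails for large $T$, because $\mu/r$ is of order $1/T$. Hence $\delta_t>\mu/8=\Omega(\Delta)$.
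\end{proof}

\begin{remark}[Geometric vs.\ polynomial schedules]\label{rmk:poly}
The rate and the final temperature in Thm.~\ref{thm:main} are those predicted in~\cite{Chizat}, but the schedule is not. Take $\beta_t=(1+t)^\kappa$ with $\kappa\in{]0,1[}$, and choose $r=2$, $\mu=(1-\kappa)T^{\kappa-1}/8$ and $\Delta=1/\beta_T$ above. Then \eqref{eq:drift} gives $\osc{u_T}\le1/4$, so $\delta_T\ge\mu/2$ for large $T$ by \eqref{eq:offdiag}. By \eqref{eq:gadget}, $\Err(\pi_T)=\Omega_\kappa(T^{-\kappa}+T^{\kappa-1})$ in spite of debiasing. Polynomial schedules leave the high temperatures before the masses of the clusters are balanced. This supports the geometric schedules used in practice.
\end{remark}

\section{Annealing and acceleration}\label{sec:acceleration}
Prop.~\ref{prop:entropy} is a property of the problem, so other solvers can exploit it too. Alg.~\ref{alg:acc} adds momentum to Sinkhorn's update within a box around the starting point. It is a variant of the linear coupling method of~\cite{ALOW}, and the fixed-temperature inequality \eqref{eq:stage} below follows their idea. The new ingredient is that, when annealing a regular problem, a small box is enough.

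\begin{algorithm}
\caption{One accelerated stage}\label{alg:acc}
\begin{enumerate}
\item \textbf{Input}: potential $u$, inverse temperature $\beta$, radius $N\ge1$, number of steps $T$.
\item \textbf{Initialize}: $y_0=z_0=\beta u$, \ $Q=\{z:\Vert z-z_0\Vert_\infty\le N\}$, \ $\omega_k=k+\lceil16N\rceil$, \ $\Omega_k=\omega_k(\omega_k+1)/2$.
\item \textbf{For $k=1,\dots,T$ let}
\begin{align*}
x_k&=(\Omega_{k-1}y_{k-1}+\omega_kz_{k-1})/\Omega_k,\quad\pi_k=\pi^{\beta,x_k/\beta},\quad p_k=\pi_k\ones,\\
y_k&=x_k+\log(p\oslash p_k),&&\text{\color{gray}\# Sinkhorn step}\\
z_k&=\mathrm{clip}_Q\big(z_{k-1}+\tfrac{\omega_k}4(\ones-p_k\oslash p)\big).&&\text{\color{gray}\# momentum}
\end{align*}
\item \textbf{Return}: the potential $y_T/\beta$ and the plan $\bar\pi=\sum_{k=1}^T\omega_k\pi_k/(\Omega_T-\Omega_0)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Accelerated annealing]\label{thm:acc}
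Consider a $(K,M,B)$-regular problem, where $B\ge2$ is a power of two. Let $\lambda=\log(3mnB^2)$ and $A=C_0KM\lambda^{5/2}$. Run $\lceil\lambda\rceil+1$ Sinkhorn steps at $\beta=1$. Then run Alg.~\ref{alg:acc} successively at $\beta=2,4,\dots,B$, with $N=A\sqrt\beta$ and $T$ steps per stage, and let $u$ be the resulting potential.
\begin{itemize}
\item[(i)] If $T\ge AB^{1/2}$, then $0\le\OT(p,q)-D_B(u)=O(\lambda^2/B)$.
\item[(ii)] If $T\ge AB^{3/4}$, then one more stage at $\beta=B$ returns a plan with $\Err(\bar\pi)=O(\lambda^2/B)$.
\end{itemize}
With $B=\tilde O(1/\epsilon)$, accuracy $\epsilon$ thus takes $\tilde O(KM\epsilon^{-1/2})$ kernel products for the value and $\tilde O(KM\epsilon^{-3/4})$ for the plan.
\end{theorem}

The proof uses the following lemma, which says that the sublevel sets of the dual gap travel at finite speed as the temperature changes. It can be compared with the estimate of Schmitzer~\cite{Schmitzer} for the exact maximizers, which is proportional to the number of points.

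\begin{lemma}\label{lem:speed}
In the setting of Prop.~\ref{prop:entropy}, let $\beta\in[2,B]$, $N=A\sqrt\beta$ and $\zeta=mn\tau\lambda$. For every $v\in\RR^m$ there is $v'$ with $\Vert v'-v\Vert_\infty\le N/\beta$ and $G_\beta(v')\le G_{\beta/2}(v)+\zeta/\beta$.
\end{lemma}
\begin{proof}
For $s\in[0,1/\beta]$, let $1/\beta(s)=2/\beta-s$. Fix $\xi>0$ and solve, from $v(0)=v$, the smooth equation $\dot v_i=-Ng_i/\sqrt{g_i^2+\xi^2}$, where $g=\nabla G_{\beta(s)}(v(s))$. By Lem.~\ref{lem:facts}(b) and Prop.~\ref{prop:entropy},
\[
\frac d{ds}G_{\beta(s)}(v(s))\le-N(\Vert g\Vert_1-m\xi)+N\Vert g\Vert_1+\zeta=Nm\xi+\zeta .
\]
Take for $v'$ a limit point of $v(1/\beta)$ as $\xi\to0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:acc}]
\textbf{One stage.} Let $F(z)=\beta G_\beta(z/\beta)\ge0$. Let $\ell_k\le F$ be its affine approximation at $x_k$, whose gradient is $g_k=p_k-p$. Write $\Vert z\Vert_p^2=\sum_ip_iz_i^2$. The point $z_k$ minimizes $\omega_k\ell_k+2\Vert\cdot-z_{k-1}\Vert_p^2$ over $Q$. So, for all $z\in Q$,
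\[
\omega_k\ell_k(z_{k-1})\le\omega_k\ell_k(z)+2\Vert z-z_{k-1}\Vert_p^2-2\Vert z-z_k\Vert_p^2+\big\{\omega_k\langle g_k,z_{k-1}-z_k\rangle-2\Vert z_{k-1}-z_k\Vert_p^2\big\}.
\]
Since $\omega_k^2\le2\Omega_k$ and $8N\omega_k\le\Omega_k$, the term in braces is at most
\[
\sum_i\min\Big\{\frac{\omega_k^2g_{k,i}^2}{8p_i},\,2N\omega_k|g_{k,i}|\Big\}\le\frac{\Omega_k}4\sum_i\min\Big\{\frac{g_{k,i}^2}{p_i},|g_{k,i}|\Big\}\le\Omega_k\KL(p|p_k)\le\Omega_k\big(F(x_k)-F(y_k)\big).
\]
Here we used $s-\log(1+s)\ge\frac14\min\{s^2,|s|\}$ and Lem.~\ref{lem:facts}(c). Moreover, $\Omega_kF(x_k)=\Omega_{k-1}\ell_k(y_{k-1})+\omega_k\ell_k(z_{k-1})$ by the definition of $x_k$. Summing over $k$ gives
\begin{equation}\label{eq:stage}
\Omega_TF(y_T)\le\Omega_0F(z_0)+(\Omega_T-\Omega_0)\bar\ell(z)+2N^2\qquad\text{for all }z\in Q,
\end{equation}
where $\bar\ell\le F$ is the average of the $\ell_k$ with weights $\omega_k$. Note that $\Omega_0=O(N^2)$ and $\Omega_T-\Omega_0\ge T^2/2$.

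\textbf{Proof of (i).} Take $\tau=e^{-\lambda}$, so that $\zeta\le\lambda/B^2$. After the initial Sinkhorn steps, the gap is at most $B^{-2}$ by Lem.~\ref{lem:facts}(e). Consider the stage at $\beta$, with input $v$. Lem.~\ref{lem:facts}(b) gives $F(z_0)\le\beta G_{\beta/2}(v)+\log m$. Lem.~\ref{lem:speed} gives $z\in Q$ with $F(z)\le\beta G_{\beta/2}(v)+\zeta$. By \eqref{eq:stage}, the output has gap at most $G_{\beta/2}(v)+\zeta/\beta+O(\lambda A^2/T^2)$. Summing over the stages,
\[
G_B(u)=O\big(\lambda^2A^2/T^2+\lambda/B^2\big),
\]
and (i) follows from Lem.~\ref{lem:facts}(d).

\textbf{Proof of (ii).} In the extra stage, $F(z_0)=BG_B(u)=O(\lambda^2B^{-1/2})$ and $N^2/T^2\le B^{-1/2}$. Let $\bar\delta=\Vert\bar\pi\ones-p\Vert_1$. The gradient of $\bar\ell$ is $\bar\pi\ones-p$, so minimizing \eqref{eq:stage} over $z\in Q$ gives
\begin{equation}\label{eq:model}
\bar\ell(z_0)-N\bar\delta\ge-O(\lambda^2B^{-1/2}).
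\end{equation}
As $\bar\ell(z_0)\le F(z_0)$ and $N\ge\sqrt B$, we get $\bar\delta=O(\lambda^2/B)$. Next, Lem.~\ref{lem:facts}(a) gives $\ell_k(z)=B(D_B^*-\langle c,\pi_k\rangle)+H(\pi_k)+\langle g_k,z\rangle$. The point $z_0$ is the result of a Sinkhorn step at $B$, so $\osc{z_0-\log p}\le B$. Hence $\langle\bar\pi\ones-p,z_0\rangle\le\log m+B\bar\delta$, and
\[
\bar\ell(z_0)\le B\big(\OT(p,q)-\langle c,\bar\pi\rangle\big)+2\log m+B\bar\delta .
\]
With \eqref{eq:model}, this yields $\langle c,\bar\pi\rangle\le\OT(p,q)+O(\lambda^2/B)$. Rounding adds at most $\bar\delta/2$ to the cost.
\end{proof}

\section{Conclusion}
On regular problems, and up to logarithmic factors, the best worst-case rate is $T^{-1/2}$ for Sinkhorn's algorithm and $T^{-2/3}$ for Debiased Annealed Sinkhorn. Annealing helps because it settles the exchanges of mass between pieces at high temperature, where they are cheap. After that it only pays for the length of the problem.

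Several questions remain open. Our bound on the plan is for the best iterate during the last doubling of $\beta$, not for the last iterate. It requires bodies to be discretized at the scale of the target accuracy, and it would be useful to estimate the length of sparser point clouds. We also do not know whether the exponent $3/4$ in Thm.~\ref{thm:acc} is optimal.

\appendix
\section{Background on the semi-dual}
\begin{lemma}\label{lem:facts}
Let $\beta\ge1$, $\pi=\pi^{\beta,u}$ and $\delta=\Vert\pi\ones-p\Vert_1$.
\begin{itemize}
\item[(a)] $D_\beta$ is concave with gradient $p-\pi\ones$, and
\[
D_\beta(u)=\min_{\gamma\in\Gamma(\ast,q)}\langle c,\gamma\rangle+\langle u,p-\gamma\ones\rangle-\frac{H(\gamma)}\beta,\qquad D_\beta^*=\min_{\gamma\in\Gamma(p,q)}\langle c,\gamma\rangle-\frac{H(\gamma)}\beta .
\]
The minima are attained at $\pi$ and $\pi_\beta^*$ respectively, and $\pi^*_\beta$ depends smoothly on $(\beta,p)$.
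\item[(b)] At $\theta=1/\beta$, $\partial_\theta G_{1/\theta}(u)=H(\pi)-H(\pi_\beta^*)$. Moreover, $H(\pi^*_\beta)$ is nonincreasing in $\beta$.
\item[(c)] The update \eqref{eq:sinkhorn} satisfies $G_\beta(u)-G_\beta(\hat u)\ge\KL(p|\pi\ones)/\beta\ge\delta^2/(2\beta)$.
\item[(d)] $0\le\OT(p,q)-D^*_\beta\le\log(m)/\beta$ and $G_\beta(0)\le1+\log m$.
\item[(e)] After $t\ge1$ Sinkhorn steps at $\beta=1$, from any starting point, the gap is at most $8\cdot4^{-t}$.
\item[(f)] $\Err(\pi)\le\log(m)/\beta+\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) These are the Gibbs variational principle and strong duality. Smoothness follows from the implicit function theorem, since $\nabla^2D_\beta$ is negative definite modulo constant vectors.

(b) Apply the envelope theorem in (a), and note that $D^*_{1/\theta}$ is concave in $\theta$.

(c) With $p'=\pi\ones$, we have $\beta(D_\beta(\hat u)-D_\beta(u))=\KL(p|p')-\sum_jq_j\log\sum_i\frac{\pi_{ij}p_i}{q_jp'_i}$. The last sum is nonpositive by Jensen's inequality. The second inequality is Pinsker's.

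(d) Use (a) with $0\le H\le\log m$ and $0\le c\le1$.

(e) Let $u^*$ maximize $D_1$. The image of $e^{-c}$ has diameter at most $2$ in Hilbert's projective metric. So $\osc{u_1-u^*}\le2$, and by Birkhoff's theorem each further step multiplies this distance by at most $\tanh^2(1/2)\le1/4$~\cite{FL}. Finally, $G_1(u)\le\osc{u-u^*}$.

(f) Rounding a matrix with marginal error $\delta$ raises its cost by at most $\delta/2$. Applied to an optimal plan, this also shows that $\OT(\pi\ones,q)\le\OT(p,q)+\delta/2$. By (a) for the marginal $\pi\ones$, we have $\langle c,\pi\rangle\le\OT(\pi\ones,q)+\log(m)/\beta$. Adding the three bounds gives the claim.
\end{proof}

\end{document}
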